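# On the risk of Kemeny aggregated ranking rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules that predict a ranking of $n$ items from a feature vector can be combined by taking a Kemeny median of their outputs. Clémençon and Korba proved that this operation preserves consistency and learning rates, under strict stochastic transitivity and a noise condition with margin $h$. This note derives their theorem from the definitions by one chain of three inequalities, without estimating the distance between the aggregated rule and the optimal one. Their constant $2/h$ is lowered to $1+1/(2h)$ in the process. A second, independent argument shows that neither strictness nor the noise condition is needed if the constant is allowed to be $n$.

## 1 Introduction

In *ranking median regression* (RMR), the preferences of an individual over items $1,\ldots,n$, $n\ge 2$, are described by a random permutation $\Sigma\in\mathfrak S_n$, where $\Sigma(i)$ is the rank of item $i$. They are to be predicted from features $X\in\mathcal X$. A *rule* is a measurable map $s:\mathcal X\to\mathfrak S_n$, and its risk is

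$$\mathcal R(s)=\mathbb E\,[d_\tau(s(X),\Sigma)]. \tag{1}$$

Here the Kendall distance $d_\tau$ counts the pairs of items that two permutations order differently. Being a Hamming distance, it satisfies the triangle inequality.

Voting among consistent randomized classifiers is known to preserve consistency [3], and results of the same kind hold for median scoring rules in bipartite ranking [4]. For RMR, the corresponding statement is Theorem 1 of Clémençon and Korba [1]; see also Theorem 21 in the arXiv version of [2]. The shortest earlier proof we know of is that of [1]. It takes from [2] an exact formula for the excess risk, which rests on the description of Kemeny medians in [5]. From this formula, the excess risk is bounded above and below in terms of the distance to the optimal rule. The consensus is then shown to be at most twice as far from that rule as the individual predictions are on average, and distances are converted back into risks.

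The proof given here compares the consensus directly with one of the individual predictions, picked at random. The exact formula, the upper bound drawn from it and the factor-two estimate are all replaced by a single triangle inequality, applied to the loss in (1). What is kept from [1] is the defining property of a median and the lower bound on the excess risk, which is reproved in two sentences. No external result is used.

Section 2 fixes the definitions, and section 3 contains the theorem and its complete proof. Section 4 is a complement on the role of the noise condition.

## 2 Background and Preliminaries

**Kemeny medians and majority orders.** For a distribution $P$ on $\mathfrak S_n$ and $\Sigma\sim P$, write $L_P(\sigma)=\mathbb E[d_\tau(\sigma,\Sigma)]$ and $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$. A *Kemeny median* of $P$ is a minimizer of $L_P$.

One calls $P$ *stochastically transitive* if, for distinct items, $p_{i,j}\ge 1/2$ and $p_{j,k}\ge 1/2$ imply $p_{i,k}\ge 1/2$. Sorting the items by this complete and transitive relation gives a *majority order*: a permutation $\sigma^*$ such that $p_{i,j}\ge 1/2$ whenever $\sigma^*(i)<\sigma^*(j)$. Transitivity is *strict* if no $p_{i,j}$ equals $1/2$. Condition $\mathbf{NA}(h)$ requires $|p_{i,j}-1/2|\ge h$ for all $i\ne j$.

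**Excess risk.** Let $P_x$ be the conditional law of $\Sigma$ given $X=x$. As $\mathcal R(s)=\mathbb E[L_{P_X}(s(X))]$, the risk of $s$ exceeds the minimum risk $\mathcal R^*$ by

$$\Delta(s)=\mathcal R(s)-\mathcal R^*=\mathbb E\Big[L_{P_X}(s(X))-\min_\sigma L_{P_X}(\sigma)\Big].$$

A sequence of random rules $s_N$ is *consistent* if $\Delta(s_N)\to0$ in probability. Since $0\le\Delta\le\binom n2$, this is equivalent to $\mathbb E\,\Delta(s_N)\to0$.

## 3 Kemeny Aggregation of Randomized Rules

A randomized algorithm $S$ turns a training sample $\mathcal D_N$ and a random seed $Z$ into a rule $S(\cdot,Z,\mathcal D_N)$. The procedure studied in [1] is the following.

> **KEMENY AGGREGATION**
>
> 1. (RANDOMIZATION.) Given $\mathcal D_N$, take independent copies $Z_1,\ldots,Z_B$ of $Z$ and set $s_b=S(\cdot,Z_b,\mathcal D_N)$.
> 2. (CONSENSUS.) At a point $x$, return a Kemeny median $\bar s_B(x)$ of $P_B(x)=\frac1B\sum_{b=1}^B\delta_{s_b(x)}$. Ties may be broken in any measurable way.

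The next statement is Theorem 1 of [1], with an explicit constant that depends on neither $n$ nor $B$.

**Theorem 1.** *Let $h>0$ and $C=1+1/(2h)$. Suppose that, almost surely, $P_X$ is strictly stochastically transitive and satisfies $\mathbf{NA}(h)$. Then, for every $B\ge1$ and every realization of the sample and the seeds,*

$$\Delta(\bar s_B)\le \frac CB\sum_{b=1}^B\Delta(s_b). \tag{2}$$

*In particular, if $(S(\cdot,Z,\mathcal D_N))_{N\ge1}$ is consistent, then so is $\bar s_B$, with a learning rate at least as fast.*

*Proof.* Fix a point $x$ at which the hypotheses hold. Put $L=L_{P_x}$ and let $\sigma^*$ be the majority order of $P_x$. A pair with $\sigma^*(i)<\sigma^*(j)$ contributes $p_{j,i}$ to $L(\sigma)$ if $\sigma$ respects it, and $p_{i,j}\ge p_{j,i}+2h$ if $\sigma$ reverses it. Hence $\sigma^*$ minimizes $L$, and

$$2h\,d_\tau(\sigma^*,\sigma)\le L(\sigma)-L(\sigma^*)\qquad\text{for all }\sigma\in\mathfrak S_n. \tag{3}$$

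Let $\bar\sigma=\bar s_B(x)$ and draw $\Pi\sim P_B(x)$. The triangle inequality, the fact that $\bar\sigma$ is a median of $P_B(x)$, and (3) give, in this order,

$$L(\bar\sigma)-\mathbb E_\Pi L(\Pi)\;\le\;\mathbb E_\Pi\, d_\tau(\bar\sigma,\Pi)\;\le\;\mathbb E_\Pi\, d_\tau(\sigma^*,\Pi)\;\le\;\frac{\mathbb E_\Pi L(\Pi)-L(\sigma^*)}{2h}. \tag{4}$$

Add $\mathbb E_\Pi L(\Pi)-L(\sigma^*)$ to both ends and integrate over $x$ to obtain (2).

Each $\Delta(s_b)$ is distributed as $\Delta(S(\cdot,Z,\mathcal D_N))$. Thus $\mathbb E\,\Delta(\bar s_B)\le C\,\mathbb E\,\Delta(S(\cdot,Z,\mathcal D_N))$, which gives both consistency and the rate. $\square$

**Other notions of rate.** Because (2) holds for every realization, it may also be averaged over the seeds alone. This bounds $\mathbb E[\Delta(\bar s_B)\mid\mathcal D_N]$ by $C$ times the seed-averaged excess risk considered in [1]. Rates in probability are preserved as well, since (2) and a union bound give

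$$\mathbb P\{\Delta(\bar s_B)>Ct\}\le B\,\mathbb P\{\Delta(S(\cdot,Z,\mathcal D_N))>t\}\qquad\text{for all }t>0.$$

**The constant.** In [1], inequality (2) is obtained with $2/h$ in place of $C$. The excess risk formula printed there lacks a factor $2$, and restoring it improves that constant to $1/h$. As $h\le 1/2$, we always have $C\le 1/h$.

**Approximate medians.** If $\bar s_B(x)$ minimizes $L_{P_B(x)}$ only up to a factor $\alpha\ge1$, this factor enters the middle inequality of (4). The theorem then holds with $C=1+\alpha/(2h)$.

## 4 Aggregation without the Noise Condition

The consensus can also be compared with a random prediction one pair of items at a time. This gives a second proof that consistency and rates are preserved, under weaker hypotheses. It uses a quantitative form of the Pareto property of Kemeny medians, due to Phung and Hamel (Theorem 3 in [6]). We prove it by a variant of their exchange argument.

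**Lemma 2.** *Let $\sigma$ be a Kemeny median of the law of a random permutation $\Pi$. If $\sigma(i)<\sigma(j)$, then $q=\mathbb P\{\Pi(i)<\Pi(j)\}\ge 1/n$.*

*Proof.* Consider the block of $m\le n$ items that $\sigma$ ranks from $i$ to $j$ inclusive. Let $r(k)\in\{1,\ldots,m\}$ be the rank of item $k$ among these items according to $\Pi$. Moving $i$ to the end of the block changes the distance from $\sigma$ to $\Pi$ by $m+1-2r(i)$. Moving $j$ to the front instead changes it by $2r(j)-m-1$. As $\sigma$ is a median, both changes have nonnegative mean. Their average therefore gives

$$0\le\mathbb E[r(j)-r(i)]\le (n-1)q-(1-q)=nq-1.\qquad\square$$

**Theorem 3.** *Suppose only that $P_X$ is almost surely stochastically transitive. Then all conclusions of Theorem 1 hold with $C=n$.*

*Proof.* Fix $x$, let $\sigma^*$ be any majority order of $P_x$, and keep the notation $L$, $\bar\sigma$, $\Pi$. Summing the contributions of the pairs gives

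$$L(\sigma)-L(\sigma^*)=\sum_{(i,j):\,\sigma^*(j)<\sigma^*(i)}(p_{j,i}-p_{i,j})\,\mathbb I\{\sigma(i)<\sigma(j)\}.$$

All coefficients are nonnegative, so $\sigma^*$ minimizes $L$. By Lemma 2, $\mathbb I\{\bar\sigma(i)<\bar\sigma(j)\}\le n\,\mathbb P\{\Pi(i)<\Pi(j)\}$. Consequently $L(\bar\sigma)-L(\sigma^*)\le n\,(\mathbb E_\Pi L(\Pi)-L(\sigma^*))$. Integrating over $x$ gives (2) with $C=n$, and the remaining conclusions follow from (2) as before. $\square$

## References

[1] S. Clémençon and A. Korba. On aggregation in ranking median regression. In *Proceedings of ESANN 2018*, Bruges, 2018.

[2] S. Clémençon, A. Korba, and E. Sibony. Ranking median regression: Learning to order through local consensus. In *Proceedings of Algorithmic Learning Theory*, PMLR 83:212–245, 2018. arXiv:1711.00070.

[3] G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9:2015–2033, 2008.

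[4] S. Clémençon, M. Depecker, and N. Vayatis. Ranking forests. *Journal of Machine Learning Research*, 14:39–73, 2013.

[5] A. Korba, S. Clémençon, and E. Sibony. A learning theory of ranking aggregation. In *Proceedings of AISTATS 2017*, PMLR 54:1001–1010, 2017.

[6] X. K. Phung and S. Hamel. Optimal majority rules and quantitative Condorcet properties of setwise Kemeny voting schemes. arXiv:2304.14980, 2023.
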